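\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\pf}{\noindent\textbf{Proof.\ \ }}
\newcommand{\epf}{\quad$\blacksquare$\par\medskip}

\begin{document}

\title{\textbf{Sparse Input Edits, Echo States, and Statistical Instability in Reservoir Computing}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a reservoir without the echo state property can have a state distribution that is robust to changes in the law of its input. We consider smooth reservoirs with injective state maps on a compact convex set, and assume that some constant input contracts the state space, that the linearization at its fixed point is controllable, and that the Jacobians satisfy a twisting condition. Gaussian echo state networks with at least two inputs satisfy these assumptions with probability tending to one as the number of neurons grows, simultaneously for all positive spectral radii. For these reservoirs, every bounded input sequence acquires a unique, globally attracting response after an arbitrarily small fraction of its entries is replaced by values from a fixed compact set. The almost sure echo state property therefore holds on an open and dense set of ergodic input laws. For an ergodic input satisfying a moment condition, an accessible stationary response can be approximated in this way exactly when it does not expand volume on average. For independent inputs with a positive density and the same moment condition, the state distribution is Wasserstein continuous under stationary perturbations of the input law if the top Lyapunov exponent is negative, and discontinuous if it is positive.
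\end{abstract}

\section{Introduction}

A chaotic system can have unpredictable trajectories and yet very stable statistics. It is natural to hope that the same happens when the system is driven by an external signal. Even if the state is not determined by the signal, the distribution of the state might respond reliably to the distribution of the signal.

This hope matters in {\bf reservoir computing}, where information is processed by a {\bf driven system} $x_{n+1}=g(u_n,x_n)$. The standard example is the {\bf echo state network (ESN)} \cite{Ja},
\begin{equation}\label{esn}
g(u,x)=\tanh(Ax+Cu+b),\qquad u\in\R^d,\quad x\in[-1,1]^N,
\end{equation}
with random matrices $A$ and $C$ and with $\tanh$ acting on each coordinate. An input sequence has the {\bf echo state property}, or {\bf unique solution property (USP)}, if exactly one bi-infinite state sequence is compatible with it. The property depends on the input \cite{MJ}. When $A$ has a large spectral radius, it is expected to fail unless the input is strong enough \cite{MSS,RAS}.

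Manjunath and Ortega \cite{MO} asked when the state distribution depends continuously, in the Wasserstein distance, on the law of a stationary input, especially if the USP is not available. They introduced stochastic state contractivity as a sufficient condition for continuity of the fixed point of the Foias operator, and they gave numerical evidence of instability in an ESN with a large spectral radius. Ortega and Rossmannek extended the contractive theory to a class of dependent inputs \cite{OR1}, and showed that on compact state spaces uniqueness of the stochastic solution implies its continuity \cite{OR2}. A pathwise link between continuity and the USP is proved in \cite{Ma}. These results do not decide the chaotic case. There the ensemble of states can converge to a unique law although trajectories do not synchronize; see \cite{DT} for examples.

We treat this case for a class of systems that we call {\bf flexible} (Definition \ref{def:flex}). Their state maps are smooth and injective, one constant input is contracting and has a controllable linearization, and certain input words can twist any tangent subspace into any complementary one. An {\bf edit} of an input replaces some of its entries by values in a compact set $K$ that depends only on $g$. We prove the following.

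\begin{description}
\item[(i)] In a flexible system, every bounded input can be edited on an arbitrarily small fraction of times so that it has the USP, with uniform exponential forgetting (Theorem \ref{thm:edit}). The USP holds almost surely for an open and dense set of ergodic input laws (Theorem \ref{thm:generic}).
\item[(ii)] The resulting response can be prescribed. Over an ergodic input with a moment condition, an accessible stationary response is a limit of such unique responses if and only if the mean of $\log|\det D_xg|$ along it is nonpositive (Theorem \ref{thm:limits}). The response may be unstable, and it may depend on future inputs.
\item[(iii)] Take independent inputs with the same moment condition and a density that is positive near $K$. If the top Lyapunov exponent is positive, arbitrarily sparse edits move the state distribution by an amount that does not tend to zero. If it is negative, the USP holds almost surely and the state distribution is continuous (Theorem \ref{thm:threshold}).
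\item[(iv)] Gaussian ESNs with $d\ge2$ are flexible with probability tending to one as $N\to\infty$, simultaneously for all positive spectral radii and all biases (Theorem \ref{thm:random}). For every $d\ge 1$ there is an explicit sufficient condition (Theorem \ref{thm:esn}).
\end{description}

In the setting of (iii), and away from a zero exponent, statistical robustness is thus equivalent to the almost sure USP. The discontinuity does not come from choosing badly among several solutions, since each perturbed input has only one, which attracts every initial state. It is essential in (i) that $K$ stays fixed. An ESN can be reset by rare inputs whose amplitude grows as they become rarer. With $K$ fixed, the mean size of the perturbation also tends to zero.

The stabilization uses no feedback, unlike the control of chaos in \cite{OGY}. Its mechanism, sending expanding directions into contracting ones, is due to Ma\~n\'e and was developed in \cite{Bo,BV}. Bonatti, D\'{\i}az, and Pujals \cite{BDP} used it to create sinks and sources in the absence of a dominated splitting, and a uniform version for cocycles is in \cite{Bo2}. Those works perturb the map or the cocycle. Here the reservoir is fixed and only its few input channels are available. The determinant condition in (ii) parallels the trace condition for stabilizing linear systems by vibrations or noise \cite{Me,ACW}. The case of a negative exponent in (iii) follows known arguments \cite{FGS,Ne} and is included to complete the dichotomy.

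The paper is organized as follows. Section \ref{sec:prelim} introduces solution laws, flexible systems, and edits. Section \ref{sec:edit} constructs the edits. Section \ref{sec:laws} contains the results on stationary inputs. Section \ref{sec:esn} verifies flexibility for echo state networks, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\noindent{\bf The setup.} Let $U=\R^d$ and let $X\subset\R^N$, $N\ge2$, be compact and convex with nonempty interior. Throughout, $g:U\times X\to X$ extends to a $C^1$ map near $U\times X$, the derivative $D_xg$ is bounded, and every $g_u=g(u,\cdot)$ is injective on $X$ with invertible derivative. Let $\ell(u)\ge0$ be the least number such that
\[
e^{-\ell(u)}|x-y|\le|g_u(x)-g_u(y)|\le e^{\ell(u)}|x-y|,\qquad x,y\in X .
\]
By compactness of $X$, the function $\ell$ is finite and continuous. An ESN with invertible $A$ satisfies these assumptions, with $\ell(u)=O(1+|u|)$.

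For a {\bf word} $w=w_0\cdots w_{n-1}\in U^n$ we write $g_w=g_{w_{n-1}}\circ\cdots\circ g_{w_0}$. Words are concatenated in the order of time, and $u^n$ is the letter $u$ repeated $n$ times. The Lipschitz constant $\Lip(g_w)=\max_X\|Dg_w\|$ is continuous in $w$. A {\bf solution} for $\mathbf u\in U^\Z$ is a sequence $\mathbf x\in X^\Z$ with $x_{n+1}=g(u_n,x_n)$ for all $n$. One always exists, by compactness.

\medskip
\noindent{\bf Solution laws.} Let $\Theta$ be a stationary law on $U^\Z$. A {\bf solution law} over $\Theta$ is the law $\Gamma$ of a stationary pair $(\mathbf u,\mathbf x)$ in which $\mathbf u$ has law $\Theta$ and $\mathbf x$ is almost surely a solution for $\mathbf u$; compare \cite{OR2}. Its {\bf state distribution} is the law of $x_0$. If $\Theta$-almost every input has the USP, there is only one solution law. We call it the {\bf echo law} $\Gamma_\Theta$.

Solution laws can be produced by {\bf averaging}. If a process $(u_n,x_n)_{n\ge0}$ satisfies the recursion and its inputs have law $\Theta$, the Ces\`aro averages of its shifted laws are tight, and each limit point extends to a solution law over $\Theta$. Also, each fixed point $\mu$ of the {\bf Foias operator} $\mu\mapsto\int (g_u)_*\mu\,d\theta(u)$ is the state distribution of a solution law over $\theta^\Z$, namely that of the stationary Markov chain.

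We use two exponents,
\[
\Lambda(\Theta)=\inf_n\frac1n\int\log\Lip(g_{u_0\cdots u_{n-1}})\,d\Theta,\qquad
\chi(\Gamma)=\int\log|\det Dg_{u_0}(x_0)|\,d\Gamma .
\]
The {\bf volume exponent} $\chi(\Gamma)$ is finite if $\ell(u_0)$ is integrable. Convergence of laws always means weak convergence. This is convergence in the Wasserstein distances of \cite{MO}, which are built from bounded metrics for the product topology.

\begin{lemma}\label{lem:basic}
\begin{description}
\item[(i)] If $\Theta$ has the USP almost surely and $\Theta_j\to\Theta$, then any solution laws over $\Theta_j$ converge to $\Gamma_\Theta$.
\item[(ii)] If $\ell(u_0)$ is integrable, there is a solution law over $\Theta$ with
\[
\chi(\Gamma)\le\limsup_n\tfrac1n\log\E\vol\big(g_{u_0\cdots u_{n-1}}(X)\big)\le0 .
\]
\item[(iii)] $\Lambda$ is upper semicontinuous. An ergodic $\Theta$ with $\Lambda(\Theta)<0$ has the USP almost surely.
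\end{description}
\end{lemma}

\pf {\bf (i)} The laws are tight and the set of solutions is closed, so every limit point is a solution law over $\Theta$.

{\bf (ii)} Take $x_0$ uniform on $X$ and independent of the input, and let $w=u_0\cdots u_{n-1}$. Injectivity and Jensen's inequality give $\E\log|\det Dg_w(x_0)|\le\log(\E\vol g_w(X)/\vol X)$. Now average. The integrand of $\chi$ is continuous and dominated by $N\ell(u_0)$, so its integral passes to the limit.

{\bf (iii)} The integrands defining $\Lambda$ are continuous and bounded above. For ergodic $\Theta$, Kingman's theorem gives $n^{-1}\log\Lip(g_{u_{-n}\cdots u_{-1}})\to\Lambda(\Theta)$ almost surely. If the limit is negative, any two solutions agree at time zero, and by stationarity at all times.\epf

\noindent{\bf Flexible systems.} The following definition contains our structural hypotheses.

\begin{definition}\label{def:flex}
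The system $g$ is {\bf flexible} if it satisfies the next two conditions.
\begin{description}
\item[(H1)] There is $u_*\in U$ with $\kappa:=\Lip(g_{u_*})<1$. The fixed point $p$ of $g_{u_*}$ is interior to $X$, and the matrices $Q=D_xg(u_*,p)$ and $Q'=D_ug(u_*,p)$ satisfy $\operatorname{rank}[Q',QQ',\dots,Q^{N-1}Q']=N$.
\item[(H2)] Call a word $w$ a {\bf loop} if $g_w(p)=p$. There is a compact set $\mathcal W$ of loops of a common length such that, for $1\le k<N$ and all subspaces $E,F\subset\R^N$ of dimensions $k$ and $N-k$, some $w\in\mathcal W$ satisfies $Dg_w(p)E\cap F\ne\{0\}$.
\end{description}
\end{definition}

\begin{lemma}\label{lem:steer}
Under {\rm(H1)} there are an integer $m$, a compact set $K\subset U$ containing $u_*$, and a compact neighborhood $V\subset X$ of $p$ with these properties.
\begin{description}
\item[(i)] Every point of $V$ is $g_w(p)$ for some $w\in K^m$.
\item[(ii)] There is a continuous map $\rho:X\to K^m$ with $g_{\rho(x)}(x)=p$. It is analytic near $X$ if $g$ is analytic.
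\end{description}
If {\rm(H2)} also holds, we may arrange that $\mathcal W\subset K^m$.
\end{lemma}

\pf The rank condition says that $w\mapsto g_w(p)$ is a submersion at $u_*^N$. This gives (i) with words of length $N$. The implicit function theorem gives (ii) near $p$, and a prefix $u_*^j$ brings all of $X$ into that neighborhood. To equalize lengths, prefix the words in (i) with copies of $u_*$ and append copies of $u_*$ to the others. Condition (H2) survives because $Q$ is invertible.\epf

In Sections \ref{sec:edit} and \ref{sec:laws} the system is flexible and $m,K,V,\mathcal W$ are fixed. We write $\mathcal J=\{Dg_w(p):w\in\mathcal W\}$.

\medskip
\noindent{\bf Edits.} A word or sequence $v$ is an {\bf edit} of $u$ if $v_i\in\{u_i\}\cup K$ for all $i$. A law $\Theta'$ is an {\bf $\epsilon$-edit} of $\Theta$ if there is a stationary pair $(\mathbf u,\mathbf v)$ with these marginals such that $\mathbf v$ is an edit of $\mathbf u$ and $\Pr(u_0\ne v_0)\le\epsilon$. As $\epsilon\to0$, such laws converge to $\Theta$. Moreover $\E|u_0-v_0|^q\to0$ for every $q>0$ with $\E|u_0|^q<\infty$.

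A {\bf contracting loop} is a loop $w$ with $\Lip(g_w)\le1/2$. A sequence is {\bf block contracting} if it can be cut into consecutive contracting loops of one length $L$. It then has exactly one solution, which passes through $p$ at the cuts and attracts all initial states at a uniform exponential rate. A stationary law is block contracting if this holds, with one $L$, on its whole support. Such a law has $\Lambda\le-(\log2)/L$.

\section{Sparse edits of input sequences}\label{sec:edit}

The construction has three steps. We first cut the input into long pieces and close each piece into a loop. Next, words from $\mathcal W$ placed between the loops spread the contraction of volume evenly over all directions. Finally, a rare run of $u_*$ turns the local contraction into a global one.

\medskip
\noindent{\bf Equalizing singular values.} Let $B$ be an invertible matrix with singular values $s_1\ge\dots\ge s_N$. Put
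\[
a_k(B)=\log\|{\wedge^k}B\|-\frac kN\log|\det B|,\qquad \Psi(B)=\sum_{k=1}^{N-1}a_k(B),\qquad\gamma_k(B)=\log\frac{s_k}{s_{k+1}} .
\]
A functional of this kind is used in \cite{Bo2}. Each $a_k$ is nonnegative and subadditive under products. We have $a_0=a_N=0$ and $\gamma_k=2a_k-a_{k-1}-a_{k+1}$, which gives $\Psi=\frac12\sum_kk(N-k)\gamma_k$. Consequently
\begin{equation}\label{psi}
\Psi(B)\le N^3\max_k\gamma_k(B),\qquad\log\|B\|\le\Psi(B)+\tfrac1N\log|\det B|,
\end{equation}
and $\Psi(B)\le N^2s$ whenever $\|B\|,\|B^{-1}\|\le e^s$.

\begin{lemma}\label{lem:equal}
Let $\eta=1/(8N^3)$. There is a constant $C_0$ with the following property. If $M=N^r$ and $B_1,\dots,B_M$ are invertible with $\Psi(B_i)\le t$, then there are $J_1,\dots,J_{M-1}\in\mathcal J$ such that
\[
\Psi(B_MJ_{M-1}B_{M-1}\cdots J_1B_1)\le(N-\eta)^r(t+C_0).
\]
\end{lemma}

\pf Put $\Psi_0=\max_{\mathcal J}\Psi$ and $C_1=N\Psi_0+\log2$. It suffices to obtain the bound $t'=(N-\eta)t+C_1$ for $M=N$. Indeed, with $C_0=2C_1$ we have $t'+C_0\le(N-\eta)(t+C_0)$, and we can group the matrices $N$ at a time and repeat.

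Let $\tau=\eta t$, and let $P$ be the product with one fixed $J_0\in\mathcal J$ in all $N-1$ positions. If $\Psi(P)\le Nt+N\Psi_0-\tau$, we are done. Otherwise subadditivity has two consequences. Each $\Psi(B_i)$ exceeds $t-\tau\ge t/2$, and the sum of $\Psi$ over the factors of $P$ exceeds $\Psi(P)$ by less than $\tau$.

By \eqref{psi}, each $B_i$ has a gap $\gamma_k(B_i)\ge4\tau$. There are $N$ matrices and $N-1$ values of $k$, so two of them, $B_i$ and $B_j$ with $i<j$, share the same $k$. Write $P=P''J_0P'$, cutting at the position that follows $B_i$. Let $e_l\ge0$ be the amount by which the sum of $a_l$ over the factors of $P'$ exceeds $a_l(P')$. Then $\sum_le_l<\tau$, and therefore
\[
\gamma_k(P')\ge\gamma_k(B_i)-2e_k+e_{k-1}+e_{k+1}\ge2\tau .
\]
In the same way $\gamma_k(P'')\ge2\tau$.

Let $E$ be spanned by the first $k$ left singular vectors of $P'$, and $F$ by the last $N-k$ right singular vectors of $P''$. By (H2), some $J\in\mathcal J$ has $JE\cap F\ne\{0\}$. Write ${\wedge^k}P'=R'+S'$, where $R'$ is the leading rank one term of the singular value decomposition. Then $\|S'\|\le e^{-2\tau}\|{\wedge^k}P'\|$. Write ${\wedge^k}P''=R''+S''$ likewise. The choice of $J$ means that $R''({\wedge^k}J)R'=0$, so
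\[
{\wedge^k}(P''JP')=({\wedge^k}P'')({\wedge^k}J)S'+S''({\wedge^k}J)R' .
\]
It follows that $a_k(P''JP')\le a_k(P'')+a_k(J)+a_k(P')-2\tau+\log2$. Adding the subadditive bounds for the other indices gives $\Psi(P''JP')\le Nt-2\tau+C_1\le t'$.\epf

\noindent{\bf Closing orbit segments into an attracting loop.} Fix $0<\epsilon<1/4$. For large $n$ put
\[
n'=n-\lceil\epsilon n\rceil-2m,\qquad\delta=\epsilon\log(1/\kappa).
\]
A {\bf segment} of a block $u_0\cdots u_{n-1}$ is an orbit driven by $u_s\cdots u_{n'-1}$ that starts at a time $s\in[m,\epsilon n]$ from a point $x\in V$. Its {\bf Jacobian} is $|\det Dg_{u_s\cdots u_{n'-1}}(x)|$.

\begin{proposition}\label{prop:close}
Given $\epsilon$ and $\beta>0$, there are $n_0$ and $r_0$ such that the following holds for $n\ge n_0$ and $M=N^r$ with $r\ge r_0$. Let $u$ consist of $M$ blocks of length $n$, with a segment chosen in each block. Suppose that
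\begin{description}
\item[(a)] the sum of $\ell$ over each block is at most $\beta n$;
\item[(b)] the product of the $M$ Jacobians is at most $e^{\delta Mn}$.
\end{description}
Then $u$ has an edit $v$ that is a loop with $\|Dg_v(p)\|\le1/4$. During the segments, which occupy at least a fraction $1-3\epsilon$ of the time, $v$ agrees with $u$ and the orbit of $p$ under $v$ agrees with the segments.
\end{proposition}

\pf Replace each block by the following words, in this order: $u_*^{s-m}$; a word of $K^m$ taking $p$ to the start of the segment; the unchanged word $u_s\cdots u_{n'-1}$; the word $\rho(y)$, where $y$ is the end of the segment; $u_*^{\lceil\epsilon n\rceil}$; and a word of $\mathcal W$, still to be chosen. This is a loop of length $n$, and for large $n$ the segment has length at least $(1-3\epsilon)n$.

Let $B_i$ be the derivative at $p$ of the $i$th loop without its last word. By (a), $\Psi(B_i)\le\beta'n$ with $\beta'=N^2(\beta+\max_K\ell)$. Choose $J_1,\dots,J_{M-1}$ by Lemma \ref{lem:equal} and $J_M\in\mathcal J$ arbitrarily. This determines $v$, and $P=Dg_v(p)=J_MB_M\cdots J_1B_1$.

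Each word $u_*^{\lceil\epsilon n\rceil}$ contributes at most $-2\delta n$ to $\log|\det P|$, because $N\ge2$. By (b), $\log|\det P|\le-\delta Mn+O(M)$, where the implied constant depends only on $g$. Now \eqref{psi} gives
\[
\frac{\log\|P\|}{M}\le\Big(1-\frac\eta N\Big)^r\beta'n-\frac{\delta n}N+O(1).
\]
Choose $r_0$ so that the first term is at most $\delta n/(2N)$, and then $n_0$ so that the right side is at most $-\log4$.\epf

\begin{lemma}\label{lem:global}
Let $\mathcal L$ be a bounded set of loops of a common length with $\|Dg_v(p)\|\le1/4$. There is $j$ such that $u_*^jv^1\cdots v^q$ is a contracting loop for all $q\ge1$ and all $v^1,\dots,v^q\in\mathcal L$.
\end{lemma}

\pf By uniform continuity there is a ball in $X$ centered at $p$ on which $\|Dg_v\|\le1/2$ for all $v\in\mathcal L$. Each $g_v$ maps this ball into itself. Choose $j$ so that $g_{u_*}^j$ maps $X$ into it.\epf

\begin{theorem}[{\bf Echo states from sparse edits}]\label{thm:edit}
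Let $g$ be flexible, let $U_0\subset U$ be compact, and let $\epsilon>0$. There are arbitrarily large $L$ such that every word in $U_0^L$ can be edited in at most $\epsilon L$ places into a contracting loop. In particular, every input in $U_0^\Z$ has a block contracting edit, and hence an edit with the USP, that differs from it on a set of times of upper density at most $\epsilon$.
\end{theorem}

\pf We may assume $\epsilon<1$. Apply Proposition \ref{prop:close} with $\epsilon/4$ and $\beta=1+\max_{U_0}\ell$. For any word $w$, injectivity gives $\int_V|\det Dg_w|\le\vol X$. Each block therefore has a segment with $s=m$ and Jacobian at most $\vol X/\vol V$, so (b) holds for large $n$. Thus every word in $U_0^{Mn}$ can be edited in a fraction at most $3\epsilon/4$ of its places into a loop with $\|Dg_v(p)\|\le1/4$.

These loops form a bounded set. Take $j$ from Lemma \ref{lem:global} and $L=j+qMn$ with $j\le\epsilon L/4$. Replace the first $j$ letters by $u_*$ and edit the remaining $q$ pieces.\epf

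\section{Echo states and invariant measures for stationary inputs}\label{sec:laws}

\subsection{Almost sure echo states are generic}

The next lemma converts edits of words into edits of ergodic laws. Let $\kappa^L\le1/2$, so that $u_*^L$ is a contracting loop, and let $H:U^L\to[0,\infty)$ be bounded and continuous. For $w\in U^L$ define
\[
\operatorname{cost}(w)=\min\Big\{\tfrac1L\#\{i:v_i\ne w_i\}+H(v)\ :\ v\text{ is an edit of }w\text{ and a contracting loop}\Big\}.
\]

\begin{lemma}\label{lem:code}
Suppose that $\Theta$ is ergodic and $\int\operatorname{cost}(u_0\cdots u_{L-1})\,d\Theta\le\epsilon$. Then $\Theta$ has an ergodic, block contracting $\epsilon$-edit for which the mean of $H$ over the blocks is at most $\epsilon$.
\end{lemma}

\pf The admissible pairs $(w,v)$ form a closed set with nonempty compact sections, and the function being minimized is lower semicontinuous. A minimizer can thus be chosen as a Borel function of $w$ \cite{BP}. Cut the input into blocks of length $L$ using an independent uniform phase in $\Z/L\Z$, and edit each block in this way.

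In almost every ergodic component of the joint law of input and phase, the input has law $\Theta$ and the phase is uniform. Choose such a component in which the mean cost of a block is at most $\epsilon$. The edited input is a factor of this component, so it is ergodic. The sequences that are block contracting with length $L$ form a closed set, which therefore contains its support.\epf

\begin{theorem}[{\bf Generic echo states}]\label{thm:generic}
Let $g$ be flexible. Every ergodic input law has an ergodic, block contracting $\epsilon$-edit for every $\epsilon>0$. The set $\{\Theta:\Lambda(\Theta)<0\}$ is open and dense among ergodic laws, and each of its members has the USP almost surely.
\end{theorem}

\pf Take a compact $U_0\supset K$ with $\Pr(u_0\notin U_0)\le\epsilon/2$. Replace the letters outside $U_0$ by $u_*$, and then apply Theorem \ref{thm:edit} with $\epsilon/2$. The expected cost with $H=0$ is at most $\epsilon$, so Lemma \ref{lem:code} applies. The remaining assertions follow from Lemma \ref{lem:basic}(iii).\epf

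\subsection{The limits of echo laws}

The map $\Theta\mapsto\Gamma_\Theta$ is now defined on a dense set of ergodic laws, and we can ask for its limiting values at the other ones. Call a solution law {\bf accessible} if its solutions visit $V$ almost surely.

\begin{theorem}[{\bf The determinant criterion}]\label{thm:limits}
Let $g$ be flexible, let $\Theta$ be ergodic with $\ell(u_0)$ integrable, and let $\Gamma$ be an accessible solution law over $\Theta$. The following are equivalent.
\begin{description}
\item[(i)] $\chi(\Gamma)\le0$.
\item[(ii)] There are $\epsilon_j$-edits $\Theta_j$ of $\Theta$, with $\epsilon_j\to0$, that have the USP almost surely and satisfy $\Gamma_{\Theta_j}\to\Gamma$.
\end{description}
When these hold, the laws $\Theta_j$ can be chosen ergodic and block contracting.
\end{theorem}

\pf Assume (ii). Lemma \ref{lem:basic}(ii) and uniqueness give $\chi(\Gamma_{\Theta_j})\le0$. An edit satisfies $\ell(v_0)\le\ell(u_0)+\max_K\ell$, so the integrand of $\chi$ is uniformly integrable along the sequence. Hence $\chi(\Gamma)\le0$.

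Assume (i). Fix $0<\epsilon<1/4$ and continuous functions $\varphi_1,\dots,\varphi_h$ with $|\varphi_a|\le1$, each depending on finitely many coordinates of $(\mathbf u,\mathbf x)$. It suffices to find an ergodic, block contracting $O(\epsilon)$-edit whose echo law gives each $\varphi_a$ a mean within $O(\epsilon)$ of $\int\varphi_a\,d\Gamma$, with constants depending only on $h$. Put $\varphi_0=\log|\det Dg_{u_0}(x_0)|$, and let $\varphi_a^*$ be the Birkhoff limit of $\varphi_a$ under $\Gamma$.

{\bf Step 1: choosing the segments.} Draw $\mathbf u$ with law $\Theta$. Draw solutions $\mathbf x^1,\mathbf x^2,\dots$ that are conditionally independent given $\mathbf u$, each pair $(\mathbf u,\mathbf x^i)$ having law $\Gamma$. The conditional law of $\varphi_a^*$ given $\mathbf u$ is a shift invariant function of $\mathbf u$, so it is constant. For each $a$, the variables $\varphi_a^*(\mathbf u,\mathbf x^i)$ are therefore independent and identically distributed, with mean $\int\varphi_a\,d\Gamma$.

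Use Proposition \ref{prop:close} with $\beta=1+\E\ell(u_0)$. Fix $M=N^r$, $r\ge r_0$, so large that with probability at least $1-\epsilon/3$,
\begin{equation}\label{lln}
\Big|\frac1M\sum_{i=1}^M\varphi_a^*(\mathbf u,\mathbf x^i)-\int\varphi_a\,d\Gamma\Big|\le\min(\epsilon,\delta/2),\qquad0\le a\le h .
\end{equation}
In the $i$th block of length $n$, follow $\mathbf x^i$ from its first visit to $V$ at a time $s\ge m$ of that block. By accessibility and recurrence, $s$ is finite almost surely, and its law does not depend on $n$. With probability tending to one, $s\le\epsilon n$, so this defines a segment. The ergodic theorem gives
\[
\frac1n\sum_{\text{segment }i}\varphi_a-(1-\epsilon)\varphi_a^*(\mathbf u,\mathbf x^i)\longrightarrow0\quad\text{in probability as }n\to\infty .
\]
It also shows that (a) holds with probability tending to one. Since $\chi(\Gamma)\le0$, the case $a=0$ of the last display and \eqref{lln} give (b), outside an additional event of vanishing probability.

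Fix $n$ large. With probability at least $1-\epsilon$, the input word of length $Mn$ lies in a fixed compact set and has an edit $v$ as in Proposition \ref{prop:close}, along which the time average of each $\varphi_a$, $a\ge1$, is within $O(\epsilon)$ of $\int\varphi_a\,d\Gamma$. Time averages are taken along the orbit of $p$, omitting the boundedly many terms that reach outside the word. Call such input words good. Edit every other word to $u_*^{Mn}$.

{\bf Step 2: making the contraction global.} Take $j$ from Lemma \ref{lem:global} for these loops, and let $L=j+qMn$ with $j\le\epsilon L$. For $v\in U^L$, let $H(v)$ be the sum over $1\le a\le h$ of the distance between $\int\varphi_a\,d\Gamma$ and the time average of $\varphi_a$ along $v$. Replace the first $j$ letters of the input by $u_*$ and edit the $q$ remaining pieces as in Step 1. The expected fraction of pieces that are not good is at most $\epsilon$, so the expected cost is $O(\epsilon)$.

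Apply Lemma \ref{lem:code}. In every block, the unique solution of the edited input is the orbit of $p$. Its mean of $\varphi_a$ therefore differs from $\int\varphi_a\,d\Gamma$ by at most the mean of $H$, plus a boundary term that vanishes as $L\to\infty$.\epf

\subsection{Continuity and discontinuity of the state distribution}

We now take independent inputs with law $\theta$. Let $\mu$ be an ergodic fixed point of the Foias operator; one exists by compactness. Its {\bf top Lyapunov exponent} is
\[
\lambda=\lim_n\frac1n\iint\log\|Dg_w(x)\|\,d\theta^n(w)\,d\mu(x).
\]

\begin{theorem}[{\bf Chaos and statistical stability}]\label{thm:threshold}
Let $g$ be flexible. Suppose that $\int\ell\,d\theta<\infty$ and that $\theta$ has a density that is positive on a neighborhood of $K$.
\begin{description}
\item[(i)] If $\lambda<0$, then $\theta^\Z$ has the USP almost surely. If stationary laws $\Theta_j$ converge to $\theta^\Z$, the state distributions of any solution laws over $\Theta_j$ converge to $\mu$.
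\item[(ii)] If $\lambda>0$, then $\theta^\Z$ does not have the USP almost surely. There are probability measures $\mu_0\ne\mu_1$ on $X$ such that each convex combination of them is the limit of the state distributions of ergodic, block contracting $\epsilon_j$-edits of $\theta^\Z$, with $\epsilon_j\to0$.
\end{description}
\end{theorem}

In case (ii), no way of assigning a solution law to each stationary input can make the state distribution continuous at $\theta^\Z$.

The proof uses two lemmas and the following objects. Since $D_ug(u_*,p)\ne0$, there are inputs $z_0,\dots,z_N\in\supp\theta$ that send $p$ to distinct points. Fix a closed ball $Y\subset X$ centered at $p$ such that the sets $g_{z_i}(Y)$ are pairwise disjoint. Note also that a long run of inputs near $u_*$ maps $X$ into $V$. Such runs occur almost surely, so every solution law over $\theta^\Z$ is accessible.

The first lemma adapts an argument of Furstenberg and Kifer \cite{FK}.

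\begin{lemma}\label{lem:expand}
Under the hypotheses of the theorem, suppose that $\lambda>0$ and that $\mu$ is the only fixed point of the Foias operator. Then there is $j$ with
\[
\min_{x\in X,\ |e|=1}\int\log|Dg_w(x)e|\,d\theta^j(w)>0 .
\]
\end{lemma}

\pf Suppose not. For each $j$, start the Markov chain of points and unit tangent vectors at a minimizer, and average its laws over $j$ steps. A limit is a stationary measure under which the mean of $\log|Dg_u(x)e|$ is nonpositive. The same holds for some ergodic component, whose marginal on $X$ must be $\mu$. The theorems of Birkhoff and Kingman give a pair $(x,e)$ such that, almost surely, $|Dg_{u_0\cdots u_{n-1}}(x)e|$ has nonpositive exponential growth rate and $\|Dg_{u_0\cdots u_{n-1}}(x)\|$ has rate $\lambda$.

For $y\in X$, let $Z(y)$ be the linear space of tangent vectors at $y$ whose upper growth rate is almost surely nonpositive. By Fubini's theorem, almost every word $w$ of any given length satisfies
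\begin{equation}\label{slow}
Dg_w(x)e\in Z(g_w(x))\quad\text{and}\quad Z(g_w(x))\ne\R^N .
\end{equation}

Let $E_n$ be the span of the vectors $Dg_w(x)e$ over $w\in K^n$ with $g_w(x)=p$. It is nonzero for $n\ge m$. Appending $u_*$ shows that its dimension is nondecreasing, and hence eventually constant. For large $n$ we then have $JE_n=E_{n+m}$ for all $J\in\mathcal J$. If this space were proper, a complement of it would violate (H2). So $E_n=\R^N$.

There are thus $N$ words of equal length, with letters in $K$, that take $x$ to $p$ and take $e$ to a basis. After appending $u_*^N$, the map $w\mapsto g_w(x)$ is a submersion at each of them. Choose neighborhoods of these words so small that the images of $e$ remain a basis. The density of $\theta$ is positive there. Fubini's theorem in submersion coordinates shows that, for Lebesgue almost every $y$ near $p$, each neighborhood contains a word that takes $x$ to $y$ and satisfies \eqref{slow}. Then $Z(y)$ is a proper subspace containing a basis, which is impossible.\epf

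The second lemma correlates the state with future inputs while keeping the inputs independent. The reweighting is the one familiar from nonlinear filtering and stochastic localization \cite{El}.

\begin{lemma}\label{lem:two}
Under the hypotheses of the theorem, if $\lambda>0$, some solution law over $\theta^\Z$ has a state distribution different from $\mu$.
\end{lemma}

\pf Suppose that all state distributions equal $\mu$. In particular, Lemma \ref{lem:expand} applies.

{\bf Step 1: an observable.} Define $f=0$ on $g_{z_0}(Y)$, and let $f(g_{z_i}(x))$ be the $i$th coordinate of $x$ for $x\in Y$ and $1\le i\le N$. Extend $f$ continuously to $X$, and rescale it so that $|f|\le1/8$. Put
\[
Pf(x)=\int f(g_u(x))\,d\theta(u),\qquad\psi(x,u)=f(g_u(x))-Pf(x).
\]
If $x,y\in Y$ and $\psi(x,\cdot)=\psi(y,\cdot)$ on $\supp\theta$, evaluation at $z_0,\dots,z_N$ gives $x=y$.

{\bf Step 2: a biased process with unbiased inputs.} Let $\pi_0$ be normalized Lebesgue measure on $X$, and draw $x_0$ from it. Given $u_0,\dots,u_{k-1}$, let $\pi_k$ be the conditional law of $x_k$, and set
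\[
\Delta_k(x,u)=\psi(x,u)-\int\psi(y,u)\,d\pi_k(y).
\]
This function is bounded by $1/2$. It has mean zero in $u$ under $\theta$ and mean zero in $x$ under $\pi_k$. Given $x_0$ and the previous inputs, draw $u_k$ from $(1+\Delta_k(x_k,u))\,d\theta(u)$, and put $x_{k+1}=g(u_k,x_k)$. Averaging over $\pi_k$ shows that the inputs are independent with law $\theta$.

Let $\xi_k=\E\iint\Delta_k^2\,d\pi_k\,d\theta$. Direct integration gives
\[
\E\psi(x_k,u_k)=\E\Delta_k(x_k,u_k)=\xi_k,\qquad\E\Delta_k(x_k,u_k)^2\le\tfrac32\xi_k .
\]
Hence $\sum_{k<n}\xi_k=\sum_{k<n}\E(f-Pf)(x_k)+O(1)$. Every law obtained by averaging this process has state distribution $\mu$, and $\int(f-Pf)\,d\mu=0$. Therefore $\sum_{k<n}\xi_k=o(n)$.

{\bf Step 3: two copies stay close.} Fix $n$, and let $y_0$ be a conditionally independent copy of $x_0$ given $u_0,\dots,u_{n-1}$. Let $y_k$ be its orbit under these inputs. The density of $(x_0,u_0,\dots,u_{n-1})$ relative to $\pi_0\otimes\theta^n$ is $\prod_{k<n}(1+\Delta_k(x_k,u_k))$. The density of $(x_0,y_0,u_0,\dots,u_{n-1})$ relative to $\pi_0^{\otimes2}\otimes\theta^n$ is the product of two such expressions. Since $\log(1+t)\le t$, its relative entropy is at most $2\sum_{k<n}\xi_k=o(n)$.

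Let $\omega_n$ be the average of the laws of $(x_k,y_k)$ over $k<n$. The chain rule for relative entropy and Pinsker's inequality imply the following for each fixed $j$:
\begin{equation}\label{tv}
\Big\|\frac1n\sum_{k\le n-j}\operatorname{law}(x_k,y_k,u_k,\dots,u_{k+j-1})-\omega_n\otimes\theta^j\Big\|_{\rm TV}\longrightarrow0 .
\end{equation}
Any limit point $\omega$ of $\omega_n$ is thus stationary for two copies of the system with a common input of law $\theta^\Z$. Its support is mapped into itself by $g_u\times g_u$ for every $u\in\supp\theta$. Moreover,
\[
\E\big(\psi(x_k,u_k)-\psi(y_k,u_k)\big)^2\le4\E\Delta_k(x_k,u_k)^2\le6\xi_k .
\]
By \eqref{tv} and continuity, $\psi(x,\cdot)=\psi(y,\cdot)$ on $\supp\theta$ for all $(x,y)\in\supp\omega$. Repeating $u_*$ brings any such pair into $Y\times Y$. Step 1 and injectivity give $x=y$. So $\omega_n$ concentrates on the diagonal as $n\to\infty$.

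{\bf Step 4: the contradiction.} Take $j$ from Lemma \ref{lem:expand}. For $x\ne y$ and $w\in U^j$ let
\[
G(x,y,w)=\log\frac{|g_w(x)-g_w(y)|}{|x-y|}.
\]
We have $|G|\le\sum_i\ell(w_i)$. By dominated convergence and compactness, $\int G\,d\theta^j$ is bounded below by a positive constant near the diagonal. It is bounded everywhere. Put $b_k=\E\log|x_k-y_k|$. The inputs have law $\theta$ under both measures in \eqref{tv}, so $G$ is uniformly integrable, and Step 3 yields
\[
\liminf_n\frac1n\sum_{k\le n-j}(b_{k+j}-b_k)>0 .
\]
On the other hand, the sum telescopes. We have $b_k\le\log\operatorname{diam}X$ and $|b_{k+1}-b_k|\le\int\ell\,d\theta$. The entropy inequality gives
\[
-b_0\le o(n)+\log\iint|x-y|^{-1}d\pi_0(x)\,d\pi_0(y)=o(n),
\]
where the integral is finite because $N\ge2$. The sum is therefore at most $o(n)$, a contradiction.\epf

\noindent\textbf{Proof of Theorem \ref{thm:threshold}.\ \ (ii)} Take $j$ with $g_{u_*}^{j-1}(X)\subset Y$. The words $u_*^{j-1}z_0$ and $u_*^{j-1}z_1$ have neighborhoods that map $X$ into two fixed disjoint sets. Let $q>0$ be the smaller of the probabilities of these neighborhoods. Every $y\in X$ then lies in $g_{u_0\cdots u_{j-1}}(X)$ with probability at most $1-q$. Pulling $y$ back through $k$ independent injective blocks, and integrating over $y$, gives
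\[
\E\vol\big(g_{u_0\cdots u_{kj-1}}(X)\big)\le(1-q)^k\vol X .
\]
By Lemma \ref{lem:basic}(ii), there is a solution law $\Gamma_0$ with $\chi(\Gamma_0)<0$. By Lemma \ref{lem:two}, there is a solution law $\Gamma'$ whose state distribution differs from that of $\Gamma_0$. This excludes the almost sure USP. For small $t>0$, the law $\Gamma_1=(1-t)\Gamma_0+t\Gamma'$ also has negative volume exponent. Let $\mu_0,\mu_1$ be the state distributions of $\Gamma_0,\Gamma_1$, and apply Theorem \ref{thm:limits} to the convex combinations of these two laws.

{\bf (i)} Let $(x_n)$ be the stationary chain with law $\mu$. Since $\lambda<0$, there are $j$ and $r>0$ such that
\[
\E\log\max\{\|Dg_{u_0\cdots u_{j-1}}(y)\|:y\in X,\ |y-x_0|\le r\}<0 .
\]
By the ergodic theorem, the products of these maxima over consecutive blocks decay exponentially with positive probability. On that event, the Lipschitz constants of $g_{u_0\cdots u_{n-1}}$ on some neighborhood of $x_0$ decay exponentially. Using a countable base, we find a fixed relatively open set $O\subset X$ with $\mu(O)>0$ on which this happens with positive probability.

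The stationary chain visits $V$ and later $O$. By Lemma \ref{lem:steer}(i), some word with letters in $\supp\theta$ therefore takes $p$ into $O$. With a long prefix of $u_*$, it takes all of $X$ into $O$, and so do nearby words. Hence $\Lip(g_{u_0\cdots u_{n-1}})$ decays exponentially with positive probability. Kingman's theorem gives $\Lambda(\theta^\Z)<0$, and Lemma \ref{lem:basic} finishes the proof.\epf

\begin{remark}\normalfont
If $g$ is a $(\theta,c)$-stochastic contraction for the Euclidean metric in the sense of \cite{MO}, iteration and Fatou's lemma give $\lambda\le\log c<0$. Under the hypotheses of Theorem \ref{thm:threshold}, stochastic contractivity therefore implies the USP for almost every input.
\end{remark}

\section{Echo state networks}\label{sec:esn}

Consider the network \eqref{esn}. Let $c$ be the first column of $C$, and number the neurons so that $|c_1|\le\dots\le|c_N|$. Let $\sigma$ be the vector of signs of $c$, and put $T(h)=\operatorname{diag}(\operatorname{sech}^2h_i)$. Thus $D_xg(u,x)=T(Ax+Cu+b)A$. For $1\le k<N$, let $m_k(u)$ be the leading principal $k\times k$ minor of
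\[
A\,T(A\sigma+Cu+b)\,A .
\]

\begin{theorem}[{\bf A criterion for flexibility}]\label{thm:esn}
The network \eqref{esn}, with $N\ge2$ and $d\ge1$, is flexible if the following hold.
\begin{description}
\item[(E1)] All square minors of $A$ are nonzero, the numbers $c_1,\dots,c_N$ are linearly independent over $\mathbb Q$, and the vectors $c,Ac,\dots,A^{N-1}c$ span $\R^N$.
\item[(E2)] For every $1\le k<N$ there is $u\in\R^d$ with $m_k(u)<0$.
\end{description}
\end{theorem}

\pf Write $[R]$ for the input $(R,0,\dots,0)$. As $R\to\infty$, $g_{[R]}$ converges uniformly on $X$ to $\sigma$. The $i$th diagonal entry of $T(Ax+Rc+b)$ lies between two positive constant multiples of $e^{-2R|c_i|}$. By (E1), distinct monomials in these entries have distinct exponential rates.

{\bf Verification of (H1).} For large $R$, the map $g_{[R]}$ is a contraction with an interior fixed point. Its linearization there is $(TA,TC)$ for a diagonal matrix $T$ as above. The determinant of $[c,ATc,\dots,(AT)^{N-1}c]$ is a polynomial in the entries of $T$, and it is nonzero at the identity. One of its monomials dominates as $R\to\infty$, so it is nonzero for large $R$. Multiplying the columns by $T$ gives the rank condition. Fix such an input $u_*=[R]$. Let $\rho$ be the analytic map of Lemma \ref{lem:steer}, and let $B(x)$ be the derivative at $x$ of $g_w$ for the word $w=\rho(x)$. The matrix $B(x)$ is invertible and analytic in $x$.

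{\bf Verification of (H2).} Fix $k$, and denote $k$th exterior powers by hats. Their entries are indexed by $k$-element sets of neurons. Let $I=\{1,\dots,k\}$. For a nonzero $e\in{\wedge^k}\R^N$ and a nonzero linear form $f$ on that space, define
\[
\Phi(w)=f\big(\widehat B(g_w(p))\,\widehat{Dg_w}(p)\,e\big),\qquad w\in U^5 .
\]
This is the pairing of $f$ with the image of $e$ under the loop $w\,\rho(g_w(p))$. We claim that $\Phi$ takes both signs.

First choose $R_1$ so that the $I$th coordinate of $\widehat A\,\widehat T(Ap+R_1c+b)\widehat Ae$, which we call $\zeta_1$, is nonzero. This is possible because that coordinate is $\sum_S\widehat A_{IS}\widehat T_{SS}(\widehat Ae)_S$. The terms have distinct rates and are not all zero.

Next let $h=A\sigma+R_2c+b$, and choose $R_2$ so that
\[
\zeta_2=\sum_S\big(f\widehat B(\tanh h)\big)_S\,\widehat T(h)_{SS}\,\widehat A_{SI}
\]
is nonzero. To see that this is possible, put $t_i=e^{-2\sigma_ih_i}$. Then $\tanh h_i=\sigma_i(1-t_i)/(1+t_i)$ and $\operatorname{sech}^2h_i=4t_i/(1+t_i)^2$. So $\zeta_2$ is a convergent power series in $t_1,\dots,t_N$ near zero. Its part of degree $k$ is
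\[
4^k\sum_S\big(f\widehat B(\sigma)\big)_S\,\widehat A_{SI}\prod_{i\in S}t_i,
\]
which is a nonzero polynomial. Each $t_i$ is a positive constant times $e^{-2R_2|c_i|}$. Among the monomials present in the series, exactly one has the slowest decay, and it dominates for large $R_2$.

Now take the five letter word $w=([R_1],[R],u,[R],[R_2])$ and let $R\to\infty$. The second and fourth states converge to $\sigma$. At these two steps, $\widehat T/\widehat T_{II}$ converges to the projection on the $I$th coordinate. After division by the two positive numbers $\widehat T_{II}$, the value $\Phi(w)$ converges to $\zeta_2\,m_k(u)\,\zeta_1$. The Cauchy--Binet formula gives
\begin{equation}\label{cb}
m_k(u)=\sum_S\widehat A_{IS}\widehat A_{SI}\prod_{i\in S}\operatorname{sech}^2(A\sigma+Cu+b)_i .
\end{equation}
For $u=[R']$ with $R'$ large, the term $S=I$ dominates and $m_k(u)>0$. Together with (E2), this proves the claim.

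Taking both signs is an open condition on $(e,f)$. By compactness of the unit spheres, there is one closed ball in $U^5$ on which $\Phi$ takes both signs for all $k,e,f$. Each $\Phi$ has a zero in this ball. Let $\mathcal W$ be the corresponding compact set of loops. Given $E$ and $F$, let $e$ represent $E$ and let $f$ be the exterior product with a multivector representing $F$. A zero of $\Phi$ is then a loop as required in (H2).\epf

\begin{theorem}[{\bf Gaussian networks are flexible}]\label{thm:random}
Let $d\ge2$. Let $A^0\in\R^{N\times N}$ and $C^0\in\R^{N\times d}$ have independent standard Gaussian entries. With probability tending to one as $N\to\infty$, the network \eqref{esn} with $A=\alpha A^0$ and $C=\alpha'C^0$ is flexible for all $\alpha,\alpha'>0$ and all $b\in\R^N$.
\end{theorem}

\pf Condition (E1) holds almost surely and is unaffected by scaling. Condition on $C^0$, and let $z$ range over the unit circle in the first two input coordinates. When the numbers $|(C^0z)_i|$ are distinct, let $S_k(z)$ be the set of indices of the $k$ smallest. Thus $I=S_k(z)$ at the first coordinate vector. In \eqref{cb}, with $u=Rz$ and $R\to\infty$, the term $S=S_k(z)$ dominates. So (E2) holds at $k$, for all $\alpha,\alpha',b$, as soon as $\widehat{A^0}_{IS}\widehat{A^0}_{SI}<0$ for one of these sets.

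Multiply the columns of $A^0$ by independent uniform signs $\varepsilon_i$. This preserves the law of $A^0$ and multiplies the last product by $\prod_{i\in S\triangle I}\varepsilon_i$. Let $r_k$ be the rank over $\mathbb F_2$ of the indicator vectors of the sets $S_k(z)\triangle I$. The probability that all the products are positive is at most $2^{-r_k}$.

Let $\nu$ be the number of indices $i$ for which $|(C^0z)_i|$ is the strict maximum for some $z$. We claim that
\[
r_k\ge\max\{N-k,\ \nu-(N-k)\}.
\]
Turn $z$ around the circle, starting at the first coordinate vector. Almost surely ties occur for one pair at a time, so $S_k(z)$ changes by at most one exchange at a time. Every $i\notin I$ enters this set at some point, since $|(C^0z)_i|$ is the smallest number when $z$ is nearly orthogonal to the $i$th row. At its first entry, the indicator vector has a one in position $i$, where all earlier vectors have a zero. This gives $N-k$ independent vectors. At least $\nu-(N-k)$ indices of $I$ are maximal somewhere and so leave the set. Their first exits give the second bound in the same way.

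Summing over $k$, the conditional probability of failure is at most $4\cdot2^{-\nu/2}$. It remains to show that $\nu\to\infty$ in probability. Among $N$ standard Gaussian points in the plane, both the largest norm and the largest absolute projection on a fixed line are $(1+o(1))\sqrt{2\log N}$ in probability. The point with the largest absolute projection therefore makes an angle tending to zero with that line. For any fixed number of distinct lines, these points are distinct with probability tending to one.\epf

\begin{remark}\normalfont
For a flexible ESN, every nondegenerate Gaussian law $\theta$ satisfies the hypotheses of Theorem \ref{thm:threshold}, however small its variance.
\end{remark}

\begin{remark}[{\bf Scalar inputs}]\normalfont
Theorem \ref{thm:esn} applies to a set of networks of positive measure with $d=1$, for every $N\ge2$. Let $A$ be a nonzero multiple of the matrix that sends $e_1$ to $e_N$, sends $e_N$ to $-e_1$, and fixes the other basis vectors. Then $ATA$ is diagonal with signs $(-,+,\dots,+,-)$, so (E2) holds. It continues to hold nearby, and (E1) holds almost everywhere.
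\end{remark}

\section{Conclusions}\label{sec:concl}

For flexible reservoirs, a positive Lyapunov exponent does not keep an ergodic input law away from those with echo states. Arbitrarily sparse edits of bounded amplitude produce a unique, globally attracting response. Under a moment condition, that response can approximate any accessible solution law that does not expand volume. For the independent inputs of Theorem \ref{thm:threshold}, this answers the continuity question of \cite{MO} whenever the exponent is nonzero: the state distribution is robust to stationary perturbations exactly when the echo state property holds almost surely.

These conclusions have limits. The edits use the weights of the reservoir and look ahead within a block of the input. The set $K$ is independent of $\epsilon$, but it may be large and we give no bound on it in terms of $N$. The perturbed inputs are dependent, so nothing here asserts a discontinuity within a family of independent inputs. We have not decided the case $\lambda=0$, nor whether large Gaussian networks with a single input are flexible with high probability.

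\end{document}
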